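\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Identification of Noisy Second-Order Mean-Field Models\\ from a Single Tracked Particle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many members of a swarm must be tracked in order to learn its mean-field dynamics. We consider infinite second-order swarms on the torus, with noise acting only on velocities and with force fields that are uniformly smooth and confining. The state of the swarm is random, is never observed, and need not be at equilibrium. First, we prove that if speeds are not limited, then the law of the complete track of \emph{one} particle determines the law of the whole force field. For a track covering the entire time axis, it then determines an arbitrary continuous mean-field model on the states that the swarm visits, and an expected transformer can be trained consistently from one track per experiment. One track also determines a smooth positive Cucker--Smale kernel, from unknown random initial data that have bounded velocities and excite every Fourier mode. Second, we show that a speed limit changes the answer. One track still suffices for fields that are uniformly analytic in position. For merely smooth fields in dimension at least two, no finite number of tracks suffices, and the same happens without noise. The positive results are qualitative. In dimension at least two, we show that the worst-case forecasting error after $M$ experiments is at least a power of $1/\log M$.
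\end{abstract}

\section{Introduction}
\label{sec:intro}

Recovering the rules of collective motion from recorded trajectories is a central problem in data-driven modeling. For a large population of identical individuals, such as a flock, a fish school or a robot swarm, the rule to be recovered is a \emph{mean-field model}. It gives the force on one individual in terms of its own state and the distribution of the population. Recordings are usually incomplete, so the force on a visible individual may be produced mostly by invisible ones.

Let $\Omega=\T^d\times\R^d$ be the space of positions and velocities. We study second-order models
\begin{equation}
\label{eq:MF}
dX_t=u(V_t)\,dt,\qquad dV_t=\F(X_t,V_t,\mu_t)\,dt+\sigma\,dB_t ,
\end{equation}
where $\mu_t$ is the distribution of the swarm. The choice $u(v)=v$ gives Newtonian dynamics, as in the models of \citet{cucker} and \citet{dorsogna}. A bounded $u$ imposes a speed limit.

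Many methods estimate interactions from the trajectories of all particles \citep{lu,miller,dellamaestra}. \citet{biswal} train a transformer on $n$ particles, lift it to measures by taking an expectation, and bound the resulting error in terms of $n$. Their experiments include a fish school that is only partly visible, but their theory does not address hidden particles. At the other extreme, \citet{pavliotis} and \citet{sharrock} estimate interactions from one particle, under the assumption that the mean-field dynamics has a unique equilibrium. The force is then asymptotically deterministic. If the swarm instead oscillates, moves chaotically, or is prepared in a random state, the force is a hidden random field. The law of one track is then a mixture of Markov laws, and it is not clear that it carries any information about simultaneous events at different places.

This paper shows that the answer depends on whether a particle can move arbitrarily fast. The main \textbf{contributions} are the following.
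\begin{enumerate}[nosep,leftmargin=*]
\item For uniformly smooth and confining fields, positive noise and no speed limit, we prove that the law of one track on $[0,\infty)$ determines the law of the hidden force field. Under a speed limit we prove the same for fields that are uniformly analytic in position (see Theorem~\ref{thm:field}).
\item Under these hypotheses, we show that one track on the whole time axis determines any continuous model $\F$ on the states visited by the swarm. For a stationary ergodic swarm, a single realization is enough (see Theorem~\ref{thm:model}). We also identify Cucker--Smale kernels from sufficiently rich random initial data (see Corollary~\ref{cor:CS}).
\item In the same setting, we establish a universal approximation theorem in which the tokens of the transformer are positions of one particle, and deduce a consistent training rule (see Theorem~\ref{thm:universal} and Corollary~\ref{cor:train}).
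\item For $d\ge2$, we prove that no finite number of tracks identifies all smooth models if there is a speed limit or no noise. In every case, the worst-case learning rate is at best logarithmic (see Theorem~\ref{thm:negative}).
\end{enumerate}

Section~\ref{sec:problem} formulates the problem, Section~\ref{sec:theory} states the results, and Section~\ref{sec:related} discusses related work. The proofs are in the appendices.

\subsection{Notation}

We write $\T^d=\R^d/\mathbb Z^d$, $z=(x,v)\in\Omega$ and $Z_t=(X_t,V_t)$. Functions on $\T^d$ are identified with periodic functions on $\R^d$. The space $\mathcal P_1(\Omega)$ of probability measures with finite first moment carries the Wasserstein distance $\W_1$. The empirical measure of a sequence $\mathbf z$ is $\nu_{\mathbf z}$. For a compact space $\B$, the space $C(\B)$ of continuous real functions carries the uniform norm. The constants $c,C>0$ may change from line to line.

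\section{Problem Formulation}
\label{sec:problem}

Fix $\sigma\ge0$ and a smooth diffeomorphism $u$ from $\R^d$ onto an open convex set $U$. We assume that $u(0)=0$ and that every derivative of $u$ of positive order is bounded. Both $u$ and $\sigma$ are known. There is \emph{no speed limit} if $U=\R^d$, and there is a \emph{speed limit} if $U$ is bounded, as for $u(v)=v/\sqrt{1+|v|^2}$.

Let $I$ be $[0,\infty)$ or $\R$. A \emph{force field} is a continuous map $b:I\times\Omega\to\R^d$, locally Lipschitz in $z$, for which solutions of
\begin{equation}
\label{eq:SDE}
dX_t=u(V_t)\,dt,\qquad dV_t=b(t,Z_t)\,dt+\sigma\,dB_t
\end{equation}
do not explode. We denote the transition kernels of \eqref{eq:SDE} by $P^b_{s,t}$. A \emph{model} is a continuous map $\F:\Omega\times\mathcal P_1(\Omega)\to\R^d$.

\begin{definition}[Swarms, Experiments and Tracks]
A \emph{swarm} on $I$ is a pair $(b,\mu)$ such that $\mu_t=\mu_sP^b_{s,t}$ for $s\le t$ in $I$ and $\sup_t\int|v|^2d\mu_t<\infty$. It \emph{follows} the model $\F$ if
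\[
b(t,\cdot)=\F(\cdot,\mu_t)\qquad\text{for all }t\ge0 .
\]
An \emph{experiment} is a random swarm, and it \emph{has a past} if $I=\R$. Given the swarm, the \emph{tracks} are independent solutions of \eqref{eq:SDE} on $I$ with marginals $\mu_t$. The \emph{track law} is the unconditional law of one track.
\end{definition}

The observer sees tracks and nothing else. The model, the law of the experiment and the realized swarm are all unknown. It is enough to record positions, since $V=u^{-1}(\dot X)$.

In an experiment with a past, the field at negative times is unrestricted. It may be given by $\F$, as in a stationary regime, or it may describe an unobserved random stirring that ends at time $0$. Stationary regimes can be complicated. For example, if $\F=-v+m+f(m)$ with $m=\int v\,d\mu$, then $\dot m=f(m)$, so every compactly supported invariant measure of a smooth ODE on $\R^d$ gives one.

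\section{Theoretical Results}
\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Regularity and Confinement]
\label{as:reg}
For a constant $\Lambda_0$ and an increasing function $\Lambda$, let $\B_I$ be the set of $C^3$ fields on $I\times\Omega$ with the following properties.
\begin{enumerate}[label=\emph{\alph*)},nosep,leftmargin=*]
\item (\textbf{Smoothness}) For every $R$, the field and its derivatives in $(t,x,v)$ up to order three are bounded by $\Lambda(R)$ and are $\Lambda(R)$-Lipschitz on $\{|v|\le R\}$.
\item (\textbf{Confinement}) $b(t,x,v)\cdot v\le\Lambda_0-|v|^2/\Lambda_0$.
\end{enumerate}
An experiment is \emph{regular} if $b\in\B_I$ almost surely for some deterministic $\Lambda_0$ and $\Lambda$.
\end{assumption}

Superlinear friction, such as the self-propulsion term $(\alpha-\beta|v|^2)v$ of \citet{dorsogna}, is allowed.

\begin{assumption}[Noise and Mobility]
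\label{as:mob}
We have $\sigma>0$, and one of the following holds.
\begin{enumerate}[label=\emph{\alph*)},nosep,leftmargin=*]
\item (\textbf{No Speed Limit}) $U=\R^d$.
\item (\textbf{Analyticity}) All fields under consideration extend holomorphically in $x$ to $|\operatorname{Im}x|<1/\Lambda_0$, and the extensions satisfy Assumption~\ref{as:reg}\emph{a)}. In this case $\B_I$ denotes this smaller class.
\end{enumerate}
\end{assumption}

In both cases $\B_I$ is compact and metrizable in the topology of $C^3_{\rm loc}$, by the theorems of Arzel\`a--Ascoli and Montel.

\subsection{Identifying the Force Field}

Our main result requires no relation between the force and the distribution of the swarm.

\begin{theorem}[One Track Determines the Force Field]
\label{thm:field}
Suppose that Assumption~\ref{as:mob} holds. Two regular experiments on $[0,\infty)$ have the same track law if and only if the pair $(b,Z_0)$ has the same law in both.
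\end{theorem}

\begin{remark}[Mechanism]
The law of $b$ includes correlations between the forces at different places at the same time. With small probability, one particle visits these places in quick succession. The difficulty is that the noise does not act on position, so such a dash needs a large velocity. Its likelihood then contains an unknown factor that depends on $b$ and becomes unbounded as the dash gets faster. We show that the divergent part of this factor can be measured along the dash, by varying the velocity, and can therefore be divided out.
\end{remark}

\begin{remark}[The Role of the Torus]
The theorem fails for positions in $\R$. Let $u(v)=v$, $\sigma=1$ and $Z_0=0$. The random force $-v+\xi$, where $\xi$ is a fair sign, gives the same track law as the deterministic force $-v+\tanh(x+v)$. Both laws have density $e^{-t/2}\cosh(X_t+V_t)$ on $[0,t]$ with respect to the law for the force $-v$.
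\end{remark}

\subsection{Identifying the Mean-Field Model}

A swarm with a past is determined by its force field, because particles forget where they started. Theorem~\ref{thm:field} therefore recovers both sides of the relation $b(t,\cdot)=\F(\cdot,\mu_t)$.

\begin{theorem}[One Track Determines the Model]
\label{thm:model}
Suppose that Assumption~\ref{as:mob} holds, and consider regular experiments with a past.
\begin{enumerate}[label=\emph{\alph*)},nosep,leftmargin=*]
\item The track law determines the law of $(b,\mu)$, and hence the joint law of any number of tracks.
\item If two experiments with the same track law follow $\F$ and $\F'$, then $\F(\cdot,\nu)=\F'(\cdot,\nu)$ for every $t\ge0$ and every $\nu$ in the support of the law of $\mu_t$.
\item If $b$ is stationary and ergodic in time, then time averages along a single track on $[0,\infty)$ almost surely recover the track law.
\end{enumerate}
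\end{theorem}

The dependence of $\F$ on the measure is arbitrary, and no genericity condition is imposed. The restriction to visited states is unavoidable, since changing $\F$ elsewhere does not change the experiment.

For the Cucker--Smale model no past is needed. Let $u(v)=v$ and
\[
\F_\varphi(x,v,\mu)=\int\varphi(x-y)(w-v)\,\mu(dy,dw).
\]

\begin{corollary}[Cucker--Smale]
\label{cor:CS}
Let $\sigma>0$, and let $\varphi,\varphi'$ be smooth, even and strictly positive on $\T^d$. Consider two experiments on $[0,\infty)$ that follow $\F_\varphi$ and $\F_{\varphi'}$. Suppose that in each of them the initial velocities are bounded by a deterministic constant, and that each Fourier coefficient of the position marginal of $\mu_0$ is nonzero with positive probability. If the track laws agree, then $\varphi=\varphi'$.
\end{corollary}

The two laws of $\mu_0$ need not be known or equal. They may be translation invariant, in which case the position of the tracked particle is uniformly distributed at all times.

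\subsection{Approximating the Vector Field from One Track}

The expected transformer of \citet{biswal} is
\begin{equation}
\label{eq:ET}
\mathcal T_n(z,\mu)=\E_{\mathbf z\sim\mu^{\otimes n}}\big[T([z;\mathbf z])_1\big].
\end{equation}
It averages over $n$ particles at one time. We now average over one particle at several times. Each $b\in\B_\R$ belongs to exactly one swarm $(b,\mu^b)$, and $\mu^b_t$ depends continuously on $b$ (Lemma~\ref{lem:forget}). Let $\E_b$ denote the expectation over its track. We regard $\T^d$ as a subset of $\R^{2d}$.

\begin{theorem}[Universal Approximation from One Track]
\label{thm:universal}
Suppose that Assumption~\ref{as:mob} holds. For every $\Phi\in C(\B_\R)$ and $\varepsilon>0$, there are times $t_1<\dots<t_m$ and a transformer $T$ such that
\[
\sup_{b\in\B_\R}\Big|\,\E_b\Big[T\big([(t_1,X_{t_1});\dots;(t_m,X_{t_m})]\big)_1\Big]-\Phi(b)\Big|\le\varepsilon .
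\]
\end{theorem}

In particular, a continuous training loss that needs the whole swarm and the true force has a nearly unbiased surrogate that needs only one track. To use this, let
\[
D(f,f')=\sum_{R\ge1}2^{-R}\min\Big\{1,\sup_{|v|\le R}|f(z)-f'(z)|\Big\},
\]
which metrizes locally uniform convergence. In \eqref{eq:ET}, we encode a state by the bounded token $\iota(z)=(x,\tanh v_1,\dots,\tanh v_d)$.

\begin{corollary}[Consistent Training]
\label{cor:train}
Suppose that Assumption~\ref{as:mob} holds, and fix $\B_\R$. There is a rule that maps finitely many positions from each of $M$ tracks to an expected transformer $\widehat{\mathcal T}^M$, with the following property. Let an experiment with fields in $\B_\R$ follow a model $\F$, and let $\pi_0$ be the law of $\mu_0$. If the tracks come from $M$ independent repetitions of the experiment, then almost surely
\[
\int D\big(\widehat{\mathcal T}^M(\cdot,\nu),\F(\cdot,\nu)\big)\,\pi_0(d\nu)\longrightarrow0\qquad\text{as }M\to\infty .
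\]
\end{corollary}

\subsection{When No Finite Number of Tracks Suffices}

The next theorem shows that neither the noise nor the mobility condition in Assumption~\ref{as:mob} can be dropped, even if more particles are tracked.

\begin{theorem}[Obstructions]
\label{thm:negative}
Let $d\ge2$, $n\ge1$ and $\sigma\ge0$. There are constants $c,C,\delta_0>0$ and a class $\B_\R$ as in Assumption~\ref{as:reg}, depending only on $d,n,u,\sigma$, for which the following holds. For every $\delta\in(0,\delta_0)$ there are two $C$-Lipschitz models $\F^\pm$, and two experiments with a past that follow them and have $C^\infty$ fields in $\B_\R$, such that:
\begin{enumerate}[label=\emph{\alph*)},nosep,leftmargin=*]
\item The experiments can be coupled so that $\mu_0^+=\mu_0^-$ and $\W_1(\mu_1^+,\mu_1^-)\ge c\delta^7$. Moreover, $\F^+$ and $\F^-$ differ at the visited states $\mu^\pm_{\delta/4}$.
\item If there is a speed limit, or if $\sigma=0$, the joint laws of $n$ tracks are identical.
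\item In all cases, these laws differ by at most $Ce^{-c/\delta^2}$ in total variation.
\end{enumerate}
\end{theorem}

\begin{remark}[The Cost of Partial Observation]
Take $\delta=c'(\log M)^{-1/2}$ with $c'$ small and $M$ large. By \emph{c)}, the data from $M$ repetitions with $n$ tracks each differ by at most $1/2$ in total variation. By \emph{a)} and the triangle inequality, any method that uses these data to forecast $\mu_1$ from $\mu_0$ has expected $\W_1$ error at least $c(\log M)^{-7/2}$ in one of the two experiments. Thus one track can contain all the information while being very expensive to use.
\end{remark}

\section{Related Works}
\label{sec:related}

\paragraph{Role of the Observed Particles:}
In \citet{biswal}, the observed particles stand in for the measure, and the error bound improves as their number grows. Their result covers deterministic Lipschitz models. Our results concern noisy models with smoother fields, and they separate the number of particles observed from the context length $n$ in \eqref{eq:ET}. The context length in Corollary~\ref{cor:train} is allowed to grow, but only one particle per experiment is ever seen.

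\paragraph{Inference from One Particle:}
The closest statistical work is \citet{pavliotis}. They recover a pairwise kernel of a one-dimensional first-order system from one trajectory, assuming a known confining potential and a unique mean-field equilibrium. \citet{sharrock} treat parametric models under a uniqueness assumption of the same kind. Both give practical algorithms. Theorem~\ref{thm:model} allows degenerate noise, arbitrary dependence on the measure, and random collective motion that never settles.

\paragraph{Hidden Environments:}
\citet{adelman} study what one trajectory of a random walk reveals about the law of a static environment. There the walk can return to a site and find it unchanged. Our environment changes in time, which is why the speed of the particle matters.

\paragraph{Techniques:}
The quantities recovered in Appendix~\ref{app:field} are kinetic analogues of the reciprocal characteristics of \citet{clark} and \citet{krener}. These characterize elliptic diffusions with the same bridges; see \citet{leonard} for the relation to Doob transforms. Enlarging a family of motions by taking limits is patterned on the saturation method of \citet{jurdjevic}. Theorem~\ref{thm:negative} uses the classical example of signs that are independent except for their parity. To our knowledge, the multiplier argument for mixtures of kinetic diffusions and the dependence on a speed limit are new.

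\section{Conclusion}

For noisy second-order swarms on the torus with regular force fields, one track determines the law of the hidden force when speeds are unlimited or the fields are analytic. When the track covers the whole time axis, it also determines the mean-field model on the visited states. For $d\ge2$ and smooth fields under a speed limit, no finite number of tracks does so. We have not proved an upper bound on the learning rate or an error bound for finite swarms, and the statistics in Theorem~\ref{thm:universal} are obtained nonconstructively. It remains open whether the worst-case rate is a power of $1/\log M$.

\appendix

\section{Likelihoods and Forgetting}
\label{app:prelim}

In this appendix and the next we take $\sigma=1$. The general case $\sigma>0$ follows by replacing $v$ with $v/\sigma$ and $u(\cdot)$ with $u(\sigma\,\cdot)$, which preserves the form of the assumptions. Write $\B=\B_I$.

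For $p=(s,z)$, let $P_{b,p}$ be the law of \eqref{eq:SDE} started from $z$ at time $s$, and let $Q_p$ be this law for $b=0$. An \emph{admissible path} from $p$ is a path $\gamma=(x(\cdot),v(\cdot))$ on an interval $[s,t]$ that starts at $z$, has Lipschitz velocity, and satisfies $\dot x=u(v)$. Its \emph{action} is
\[
S_b(\gamma)=\int_s^t\big(b\cdot\dot v-J_b\big)(r,\gamma_r)\,dr,\qquad J_b=\tfrac12\big(|b|^2+\operatorname{div}_vb\big).
\]

We use two facts about rough paths. Fix $\alpha\in(1/3,1/2)$, and let $\mathscr G$ be the closure of the lifts of smooth paths in the $\alpha$-H\"older rough path metric. It contains the lifts of Lipschitz paths.
\begin{enumerate}[label=(R\arabic*),nosep,leftmargin=*]
\item The Stratonovich lift $\mathbf B$ of Brownian motion takes values in $\mathscr G$ and has full support there \citep[Chapter~13]{frizvictoir}.
\item If $(Y,Y')$ is controlled by $\mathbf V=(V,\mathbb V)\in\mathscr G$, then the sums $\sum_k(Y_{r_k}V_{r_k,r_{k+1}}+Y'_{r_k}\mathbb V_{r_k,r_{k+1}})$ converge with error $O(\mathrm{mesh}^{3\alpha-1})$. The constant depends only on the interval and on the norms of $\mathbf V$ and $(Y,Y')$. The limit is the Stieltjes integral if $V$ is Lipschitz. It is almost surely the Stratonovich integral if $\mathbf V=\mathbf B$, the pair $(Y,Y')$ is adapted, and $Y$ is a semimartingale \citep[Chapters~4 and~5]{frizhairer}.
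\end{enumerate}

\begin{lemma}
\label{lem:action}
Fix $p=(s,z)$ and $t>s$. The action extends to a continuous function on $\B\times\mathscr G$, and $dP_{b,p}/dQ_p=e^{S_b(\mathbf B)}$ on $[s,t]$. For a finite signed measure $\lambda$ on $\B$, the mixture $\int P_{b,p}\,\lambda(db)$ vanishes on $[s,t]$ if and only if
\begin{equation}
\label{eq:null}
\int e^{S_b(\gamma)}\,\lambda(db)=0\quad\text{for every admissible path $\gamma$ from $p$ on $[s,t]$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf V\in\mathscr G$ give the increments of the velocity, and define the position by $\dot X=u(V)$. By Assumption~\ref{as:reg}\emph{a)}, the pair $(b,D_vb)(r,Z_r)$ is controlled by $\mathbf V$, with norms bounded uniformly for $b\in\B$ and $\mathbf V$ in a bounded set. Each sum in (R2) is continuous in $(b,\mathbf V)$, and the sums converge uniformly on such sets. Hence the extension is continuous, and it is bounded on such sets.

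Neither process explodes, so Girsanov's theorem applies by localization and gives the density $\exp(\int b\cdot dV-\frac12\int|b|^2dr)$. Converting the It\^o integral to Stratonovich form gives $e^{S_b(\mathbf B)}$.

By Fubini's theorem, the mixture has density $f(\mathbf B)$, where $f(\mathbf V)=\int e^{S_b(\mathbf V)}\lambda(db)$ is continuous. By (R1), $f(\mathbf B)=0$ almost surely if and only if $f\equiv0$. This is equivalent to \eqref{eq:null} because Lipschitz paths are dense in $\mathscr G$.
\end{proof}

\begin{lemma}
\label{lem:forget}
Let $\Gamma(z)=1+|v|^2$. There are $c,C>0$ such that, for all $b\in\B$ and $s\le t$,
\begin{gather}
P^b_{s,t}\Gamma\le e^{-c(t-s)}\Gamma+C,\label{eq:lyap}\\
\|P^b_{s,t}(z,\cdot)-P^b_{s,t}(z',\cdot)\|_{\rm TV}\le Ce^{-c(t-s)}\big(\Gamma(z)+\Gamma(z')\big).\label{eq:mix}
\end{gather}
If $I=\R$, each $b\in\B$ belongs to exactly one swarm $(b,\mu^b)$, and $\int\Gamma\,d\mu_t^b\le C$. Its track law on any bounded interval is continuous in $b$ in total variation, and $b\mapsto\mu_t^b$ is continuous in $\W_1$.
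\end{lemma}

\begin{proof}
It\^o's formula and confinement give \eqref{eq:lyap}. For \eqref{eq:mix} we follow \citet{hairer}. Choose $\tau$ with $\tau U+\mathbb Z^d=\R^d$, and let $P=P^b_{s,s+\tau}$. Then $P\Gamma\le\kappa\Gamma+C_1$ with $\kappa<1$. Put $R_0=4C_1/(1-\kappa)$ and $K=\{\Gamma\le R_0\}$.

Consider first $b=0$. The fields $\partial_{v_i}$ and their brackets with $u\cdot\nabla_x$ span the tangent space, since $Du$ is invertible. By H\"ormander's theorem there is a jointly continuous transition density $q_\tau(z,\cdot)$ \citep{ichihara}. By the choice of $\tau$, every point can be approximately reached from $z$ by an admissible path of duration $\tau$. So the open set $\{q_\tau(z,\cdot)>0\}$ is dense. Hence $\int q_\tau(z,\cdot)\wedge q_\tau(z',\cdot)$ is positive. It is lower semicontinuous by Fatou's lemma, so it is at least some $3a>0$ on $K\times K$.

Next, there is $\eta>0$ such that the Girsanov density is at least $\eta$ outside an event of $Q_{(s,z)}$-probability $a$, uniformly in $b$, $s$ and $z\in K$. To see this, stop when the velocity leaves a large ball, use $|b|\le\Lambda(R)$ inside the ball, and apply Chebyshev's inequality. It follows that $P(z,\cdot)\wedge P(z',\cdot)$ has mass at least $\eta a$ for $z,z'\in K$.

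Let $d_\beta(z,z')=\mathbf 1_{z\ne z'}(2+\beta\Gamma(z)+\beta\Gamma(z'))$, and couple $P(z,\cdot)$ and $P(z',\cdot)$ maximally. If $\Gamma(z)+\Gamma(z')>R_0$, the expectation of $d_\beta$ is at most $2+\beta\frac{1+\kappa}{2}(\Gamma(z)+\Gamma(z'))$. Otherwise it is at most $2(1-\eta a)+\beta(\kappa R_0+2C_1)$. For small $\beta$, this is a strict contraction of $d_\beta$, uniformly in $b$ and $s$. Iterating gives \eqref{eq:mix}.

Let $I=\R$. By \eqref{eq:lyap} and \eqref{eq:mix}, the measures $P^b_{s,t}(z,\cdot)$ converge in total variation as $s\to-\infty$, uniformly in $b$. The limits $\mu_t^b$ form a swarm, and \eqref{eq:mix} shows that every swarm with field $b$ equals it. The track law on a bounded interval is likewise a uniform limit of restrictions of $P_{b,(s,z)}$. These are continuous in $b$ by Lemma~\ref{lem:action} and Scheff\'e's lemma. The bound on second moments upgrades the continuity of $\mu_t^b$ to $\W_1$.
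\end{proof}

\section{Proof of Theorem~\ref{thm:field}}
\label{app:field}

Let $\B=\B_{[0,\infty)}$ contain the fields of both experiments. For $p=(t,x,v)$, let $\N_p$ be the vector space of finite signed measures $\lambda$ on $\B$ with $\int P_{b,p}\,\lambda(db)=0$. Every such measure has total mass zero. We will prove that
\begin{equation}
\label{eq:goal}
\N_{(0,z)}=\{0\}\qquad\text{for every }z\in\Omega .
\end{equation}

This implies the theorem. Indeed, if $\pi_z$ is the conditional law of $b$ given $Z_0=z$, then the conditional track law is $\int P_{b,(0,z)}\,\pi_z(db)$. So the law of $(b,Z_0)$ determines the track law. Conversely, if two track laws agree, then the laws of $Z_0$ agree, and $\pi_z-\pi_z'\in\N_{(0,z)}$ for almost every $z$.

\paragraph{Multipliers.}
We regard every quantity built from $b$ as an element of $C(\B)$ and drop the subscript $b$. Define
\[
\M(p,q)=\{f\in C(\B):\ f\lambda\in\N_q\text{ for all }\lambda\in\N_p\},\qquad \A_p=\M(p,p).
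\]
These sets have three properties.
\begin{enumerate}[label=(M\arabic*),nosep,leftmargin=*]
\item $\M(p,q)$ is a vector space, and $\M(p,q)\,\M(q,q')\subset\M(p,q')$.
\item If $\gamma$ is an admissible path from $p$ to $q$, then $e^{S(\gamma)}\in\M(p,q)$.
\item If $f_k\in\M(p,q_k)$, $f_k\to f$ in $C(\B)$ and $q_k\to q$, then $f\in\M(p,q)$.
\end{enumerate}
The first is immediate. The second follows from \eqref{eq:null}, since actions add under concatenation. For the third, take an admissible path $\gamma$ from $q$, and translate its velocity profile in $t$ and $v$ to obtain an admissible path $\gamma_k$ from $q_k$. Then $S(\gamma_k)\to S(\gamma)$ in $C(\B)$, and we pass to the limit in $\int e^{S(\gamma_k)}f_k\,d\lambda=0$.

Thus $\A_p$ is a closed algebra containing the constants. In particular, it contains the exponentials of its elements. We record two further consequences.
\begin{enumerate}[label=(M\arabic*),nosep,leftmargin=*,start=4]
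\item If $e^f\in\M(p,q)$ and $e^{-f}\in\M(q,p)$, then $\A_p=\A_q$.
\item Suppose that $q_h\to p$ as $h\downarrow0$, and that $\M(p,q_h)$ contains $e^{hf+o(h)}$ and $e^{hf'+o(h)}$, where the errors are in $C(\B)$. Then $f-f'\in\A_p$.
\end{enumerate}
Property (M4) follows from (M1), because $e^fge^{-f}=g$. For (M5), divide the difference of the two multipliers by $h$ and apply (M3).

Our aim is to show that $\A_{(0,z)}=C(\B)$. All limits below hold in $C(\B)$, by Assumption~\ref{as:reg}\emph{a)}.

\paragraph{Step 1: Instantaneous changes of velocity.}
Move the velocity linearly from $v$ to $v'$ in time $h$, and let $h\to0$. By (M2) and (M3), the exponential of
\[
K(t,x;v,v')=\int_0^1b\big(t,x,v+r(v'-v)\big)\cdot(v'-v)\,dr
\]
belongs to $\M((t,x,v),(t,x,v'))$. Exchanging $v$ and $v'$ changes the sign of $K$. By (M4), the algebra $\A_{(t,x,v)}$ does not depend on $v$, and we write it as $\A_{t,x}$. Put $\phi(t,x,v)=K(t,x;0,v)$. Going around a triangle gives
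\begin{equation}
\label{eq:inv1}
\exp\big(\phi(t,x,v)+K(t,x;v,v')-\phi(t,x,v')\big)\in\A_{t,x}.
\end{equation}

\paragraph{Step 2: Flights.}
From now on we abbreviate $(t,x,0)$ to $(t,x)$. For $w\in U$, define
\[
\ell(t,x,w)=-\big(\partial_t\phi+w\cdot\nabla_x\phi+J\big)\big(t,x,u^{-1}(w)\big).
\]
Change the velocity from $0$ to $u^{-1}(w)$, keep it constant for time $h$, and change it back to $0$. The exponents of the two changes contribute $\phi(t,x,u^{-1}(w))-\phi(t+h,x+hw,u^{-1}(w))$. Therefore
\begin{equation}
\label{eq:flight}
\exp\int_0^h\ell(t+r,x+rw,w)\,dr\in\M\big((t,x),(t+h,x+hw)\big).
\end{equation}
We call this a flight at velocity $w$.

Let $0<\varepsilon<1$. Compare a flight at velocity $\varepsilon w$ for time $h$ with a flight at velocity $w$ for time $\varepsilon h$ followed by a flight at velocity $0$ for time $(1-\varepsilon)h$. They have the same endpoint. By (M5),
\[
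\varepsilon\,\ell(t,x,w)+(1-\varepsilon)\,\ell(t,x,0)-\ell(t,x,\varepsilon w)\in\A_{t,x}.
\]
Put $\ell_0(t,x)=\ell(t,x,0)$ and $\theta(t,x)=\nabla_w\ell(t,x,0)$. Both are $C^1$ with Lipschitz derivatives, uniformly over $\B$ and over time. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain
\begin{equation}
\label{eq:inv2}
\omega(t,x,w):=\ell(t,x,w)-\ell_0(t,x)-\theta(t,x)\cdot w\in\A_{t,x}.
\end{equation}

\paragraph{Step 3: Removing the cost of speed.}
Cut the flight in \eqref{eq:flight} into $k$ pieces of equal duration. At the starting point $(t_j,x_j)$ of each piece, multiply by $\exp(-\frac hk\omega(t_j,x_j,w))$, which belongs to $\A_{t_j,x_j}$. Letting $k\to\infty$ gives, for $w\in U$,
\begin{equation}
\label{eq:cheap}
\exp\int_0^h(\ell_0+\theta\cdot w)(t+r,x+rw)\,dr\in\M\big((t,x),(t+h,x+hw)\big).
\end{equation}

We claim that \eqref{eq:cheap} holds for all $w\in\R^d$. This is the only step that uses the alternatives in Assumption~\ref{as:mob}. If $U=\R^d$ there is nothing to prove. In the analytic case, fix $\lambda\in\N_{(t,x)}$ and an admissible path from $(t+h,x)$. Let $\gamma_w$ be its translate by $hw$ in position, and let $f_w$ be the exponential in \eqref{eq:cheap}. The function
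\[
w\mapsto\int e^{S(\gamma_w)}f_w\,d\lambda
\]
extends holomorphically to a complex neighborhood of $\R^d$, because $b$, $J$, $\ell_0$ and $\theta$ extend holomorphically in $x$ with bounds uniform over $\B$. It vanishes on the open set $U$, hence on $\R^d$. The claim follows from Lemma~\ref{lem:action}.

\paragraph{Step 4: Instantaneous changes of position.}
Take $w=y/h$ in \eqref{eq:cheap} and let $h\to0$. The exponent now converges, and we obtain
\[
e^{\Theta(t,x,y)}\in\M\big((t,x),(t,x+y)\big),\qquad \Theta(t,x,y)=\int_0^1\theta(t,x+ry)\cdot y\,dr .
\]
The reverse segment has exponent $-\Theta(t,x,y)$. By (M4), $\A_{t,x}$ does not depend on $x$, and we write it as $\A_t$. By (M1),
\begin{equation}
\label{eq:inv3}
\exp\oint\theta(t,x)\cdot dx\in\A_t\quad\text{for every closed polygon in }\T^d,
\end{equation}
including polygons that wind around the torus.

Now compare two ways of going from $(t,0)$ to $(t+h,0)$. The first is to wait at $0$. The second is to jump to $x\in\R^d$, wait there for time $h$, and jump back. By (M5),
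\begin{equation}
\label{eq:inv4}
\ell_0(t,x)-\partial_t\Theta(t,0,x)-\ell_0(t,0)\in\A_t .
\end{equation}

\paragraph{Step 5: Later times.}
We claim that $\A_t\subset\A_0$ for $t>0$. Let $g\in\A_t$ and $\lambda\in\N_{(0,z)}$, and let $\gamma$ be an admissible path from $(0,z)$ on $[0,\tau]$, where $\tau>t$. Apply (M2) to the part of $\gamma$ before time $t$, multiply by $g$, and apply \eqref{eq:null} to the remaining part. This gives $\int e^{S(\gamma)}g\,d\lambda=0$. By Lemma~\ref{lem:action}, the mixture associated with $g\lambda$ vanishes on $[0,\tau]$ for every $\tau>t$. Hence $g\lambda\in\N_{(0,z)}$.

\paragraph{Step 6: The algebra $\A_0$ separates fields.}
Suppose that every element of $\A_0$ takes the same value at $b$ and $b'$. Let $\Delta$ denote the value at $b'$ minus the value at $b$, and put $\chi(t,x)=\Delta\Theta(t,0,x)$. By Step 5, we may use \eqref{eq:inv1}, \eqref{eq:inv2}, \eqref{eq:inv3} and \eqref{eq:inv4} at all times. They show that $\chi$ is periodic in $x$ and that
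\begin{gather*}
\Delta b=\nabla_v\Delta\phi,\qquad \Delta\ell=\Delta\ell_0+\Delta\theta\cdot w,\\
\Delta\theta=\nabla_x\chi,\qquad \Delta\ell_0(t,x)=\partial_t\chi(t,x)+\Delta\ell_0(t,0).
\end{gather*}
Define
\[
\psi(t,x,v)=\Delta\phi(t,x,v)+\chi(t,x)+\int_0^t\Delta\ell_0(r,0)\,dr .
\]
For an admissible path on $[s,t]$, the chain rule gives
\[
\Delta S(\gamma)=\big[\Delta\phi(r,\gamma_r)\big]_s^t+\int_s^t\Delta\ell\big(r,x_r,u(v_r)\big)\,dr=\psi(t,\gamma_t)-\psi(s,\gamma_s).
\]
By continuity this holds on $\mathscr G$. Lemma~\ref{lem:action} then gives
\begin{equation}
\label{eq:doob}
e^{\psi(s,z)}P^{b'}_{s,t}(z,dz')=e^{\psi(t,z')}P^b_{s,t}(z,dz').
\end{equation}

Fix $s$, two points $z_1,z_2$, and $\varepsilon\in(0,1/2)$. By \eqref{eq:lyap}, there is a compact set $K$ that has mass at least $1-\varepsilon$ under $P^b_{s,t}(z_i,\cdot)$ and $P^{b'}_{s,t}(z_i,\cdot)$, for $i=1,2$ and all $t\ge s$. From \eqref{eq:doob},
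\[
e^{\psi(s,z_1)-\psi(s,z_2)}\,\frac{P^{b'}_{s,t}(z_1,K)}{P^{b'}_{s,t}(z_2,K)}
=\frac{\int_Ke^{\psi(t,z)}P^b_{s,t}(z_1,dz)}{\int_Ke^{\psi(t,z)}P^b_{s,t}(z_2,dz)} .
\]
The oscillation of $\psi(t,\cdot)$ on $K$ is bounded uniformly in $t$, since $\Delta\phi$ and $\chi$ are bounded there. By \eqref{eq:mix}, the right side tends to $1$ as $t\to\infty$. Hence $|\psi(s,z_1)-\psi(s,z_2)|\le-\log(1-\varepsilon)$. As $\varepsilon$ is arbitrary, $\psi(s,\cdot)$ is constant. Therefore $b'-b=\nabla_v\psi=0$.

\paragraph{Conclusion.}
By the Stone--Weierstrass theorem, $\A_0=C(\B)$. If $\lambda\in\N_{(0,z)}$ and $g\in C(\B)$, then $g\lambda\in\N_{(0,z)}$, so $\int g\,d\lambda=0$. Thus $\lambda=0$, which proves \eqref{eq:goal}.\qed

\section{Proofs of Theorem~\ref{thm:model} and Corollary~\ref{cor:CS}}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
\emph{a)} Apply Theorem~\ref{thm:field} on $[s,\infty)$ for every $s\in\R$. This determines the law of $b$ on $\R$. By Lemma~\ref{lem:forget}, $\mu=\mu^b$.

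\emph{b)} By \emph{a)}, both $b(t,\cdot)=\F(\cdot,\mu_t)$ and $b(t,\cdot)=\F'(\cdot,\mu_t)$ hold almost surely under the common law of $(b,\mu)$. By continuity, the models agree on the support of the law of $\mu_t$.

\emph{c)} The track is stationary. Let $\Psi$ be a bounded function of its values at finitely many times, and let $\Psi_r$ be its shift by $r$. By Lemma~\ref{lem:forget} and the Markov property, the conditional covariance of $\Psi_r$ and $\Psi_{r'}$ given $b$ is at most $C_\Psi e^{-c|r-r'|}$ in absolute value. Hence
\[
\frac1\tau\int_0^\tau\big(\Psi_r-\E[\Psi_r\mid b]\big)\,dr\to0\quad\text{in }L^2 .
\]
The averages of $\E[\Psi_r\mid b]$ converge to $\E\Psi$ by ergodicity of $b$. So the almost sure limit of $\tau^{-1}\int_0^\tau\Psi_r\,dr$, which exists by Birkhoff's theorem, is $\E\Psi$. Countably many such $\Psi$, using nonnegative times only, determine a stationary track law.
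\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CS}]
We first check regularity. The field is $b=\alpha_t(x)-\beta_t(x)v$, where
\[
\alpha_t(x)=\int\varphi(x-y)\,w\,\mu_t(dy,dw),\qquad\beta_t(x)=\int\varphi(x-y)\,\mu_t(dy,dw)\ge\min\varphi .
\]
Since $\varphi$ is even, the mean velocity $m$ is conserved, and
\[
\frac d{dt}\int|v-m|^2d\mu_t\le-2(\min\varphi)\int|v-m|^2d\mu_t+\sigma^2d .
\]
So $\alpha$ has a deterministic bound, and confinement follows. By It\^o's formula, every velocity moment then has a deterministic bound uniform in time. Each time derivative of $\alpha$ or $\beta$ is the integral of a polynomial in $w$ whose coefficients involve spatial derivatives of $\varphi$ and of lower time derivatives of $\alpha$ and $\beta$. By induction on the number of time derivatives, all derivatives are bounded. Thus both experiments are regular.

Let $\varrho$ be the position marginal of $\mu_0$. For $k\in\mathbb Z^d$, the coefficient $\widehat\beta_0(k)=\widehat\varphi(k)\widehat\varrho(k)$ is a function of $b$, and $\widehat\varphi(k)$ is real. By Theorem~\ref{thm:field}, the track law determines
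\begin{align*}
A_k&=\E|\widehat\beta_0(k)|^2=\widehat\varphi(k)^2\,\E|\widehat\varrho(k)|^2,\\
B_k&=\E\Big[\overline{\widehat\beta_0(k)}\,e^{-2\pi ik\cdot X_0}\Big]=\widehat\varphi(k)\,\E|\widehat\varrho(k)|^2 .
\end{align*}
By hypothesis $\E|\widehat\varrho(k)|^2>0$. Hence $\widehat\varphi(k)=A_k/B_k$ if $B_k\ne0$, and $\widehat\varphi(k)=0$ otherwise.
\end{proof}

\section{Proofs of Theorem~\ref{thm:universal} and Corollary~\ref{cor:train}}

We use Theorem~1 of \citet{furuya}, restricted to empirical measures. It states that for a compact set $E\subset\R^k$, a continuous map $G:E\times\mathcal P(E)\to\R^{k'}$ and $\varepsilon>0$, there is a transformer $T$ such that
\begin{equation}
\label{eq:furuya}
|T(\mathbf z)_i-G(z_i,\nu_{\mathbf z})|\le\varepsilon\quad\text{for every finite sequence $\mathbf z$ in $E$ and every $i$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
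Consider the functions $b\mapsto\E_bf(X_{t_1},\dots,X_{t_m})$, with arbitrary times and continuous $f$. By Lemma~\ref{lem:forget}, they form a linear subspace of $C(\B_\R)$, and this subspace contains the constants. Suppose that a nonzero signed measure annihilates it. Its positive and negative parts, once normalized, define two different experiments with the same law of $X$, and hence the same track law. This contradicts Theorem~\ref{thm:model}\emph{a)}. By the Hahn--Banach and Riesz theorems, the subspace is dense.

Choose $f$ and $t_1<\dots<t_m$ that approximate $\Phi$ within $\varepsilon/2$, and let $E=\{t_1,\dots,t_m\}\times\T^d$. The map $(x_j)_j\mapsto\frac1m\sum_j\delta_{(t_j,x_j)}$ is a continuous injection of a compact space into $\mathcal P(E)$. By Tietze's theorem, $f$ is the restriction of a continuous function on $\mathcal P(E)$. Apply \eqref{eq:furuya} with accuracy $\varepsilon/2$.
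\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
Enumerate as $G_1,G_2,\dots$ the expected transformers \eqref{eq:ET} with rational weights and all context lengths. The function $\Phi_j(b)=D(G_j(\cdot,\mu_0^b),b(0,\cdot))$ belongs to $C(\B_\R)$. In an experiment that follows $\F$, its expectation $\mathcal R_j$ is the integral in the corollary for $G_j$.

For $j\le N$, Theorem~\ref{thm:universal} gives a statistic of finitely many positions whose $\E_b$-expectation is within $1/N$ of $\Phi_j(b)$ for all $b$. Let $L_N$ bound these $N$ statistics. Choose $N=N_M\to\infty$ so slowly that $N,L_N\le M^{1/4}$ for large $M$. Let $\widehat{\mathcal T}^M$ be the $G_j$, $j\le N$, whose statistic has the smallest empirical mean.

By Hoeffding's inequality, all $N$ empirical means are within $M^{-1/8}$ of their expectations, except with probability $2N\exp(-M^{1/4}/2)$. By the Borel--Cantelli lemma, the integral in the corollary is almost surely at most
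\[
\min_{j\le N}\mathcal R_j+2/N+2M^{-1/8}
\]
for all large $M$.

It remains to show that $\inf_j\mathcal R_j=0$. The set $\mathcal K=\{\mu_0^b:b\in\B_\R\}$ is compact. Let $E$ be the closure of $\iota(\Omega)$. For fixed $R$, the map $(z,\nu)\mapsto(\iota(z),\iota_\#\nu)$ embeds the compact set $\{|v|\le R\}\times\mathcal K$ in $E\times\mathcal P(E)$. By Tietze's theorem, the restriction of $\F$ to this set extends to a continuous map $G$ on $E\times\mathcal P(E)$. Choose $T$ by \eqref{eq:furuya}.

Empirical measures on $E$ converge in expected $\W_1$ distance uniformly over the sampled law, and $G$ is uniformly continuous. So for large $n$, the expected transformer $\mathcal T_n$ is within $2\varepsilon$ of $\F$ on $\{|v|\le R\}\times\mathcal K$. A small perturbation makes the weights rational. Since $R$ and $\varepsilon$ are arbitrary, $\inf_j\mathcal R_j=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:negative}}

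We stir the swarm at $n+1$ distant sites during a short time, using a random sign at each site. The model then responds to the product of the signs. Throughout, $\delta$ is small and the constants do not depend on it.

\paragraph{The fields.}
Fix a small $r>0$ and points $x_1,\dots,x_{n+1}\in\T^d$ at mutual distances greater than $12r$. Choose the following smooth functions.
\begin{itemize}[nosep,leftmargin=*]
\item $\chi_k:\T^d\to[0,1]$ equals $1$ within distance $2r$ of $x_k$ and vanishes beyond distance $3r$.
\item $f_k:\T^d\to[0,1]$ equals $1$ within distance $5r$ of $x_k$ and vanishes beyond distance $6r$.
\item $g(t)=\delta^4g_0(t/\delta)$, where $g_0\ge0$ is supported in $[-1,0]$ and has integral $1$.
\item $a(t)$ is supported in $[-2,-1]$ and satisfies $\int a(t)e^t\,dt=1$.
\item $H(m)=\delta^6H_0((1-m)/\delta)$, where $0\le H_0\le1$ is supported in $[0,1/2]$ and equals $1$ on $[1/8,3/8]$.
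\end{itemize}
For $s\in\{\pm1\}$, let $m^s$ solve
\[
\dot m^s=-m^s+sH(m^s),\qquad m^s(0)=1 .
\]
Put $h^s(t)=H(m^s(t))$ for $t\ge0$, and $h^s(t)=0$ for $t<0$. On $[0,\delta]$ we have $1-m^s(t)=t+O(\delta^2)$, and $m^s$ decreases for all $t\ge0$. So $h^s$ is smooth, is supported in $[0,\delta]$, and equals $\delta^6$ on $[\delta/5,\delta/3]$. For $\xi\in\{-1,0,1\}^{n+1}$, define
\[
b^{\xi,s}(t,x,v)=-v+g(t)\sum_k\xi_k\chi_k(x)\,e_1+\big(a(t)+s\,h^s(t)\big)e_2 .
\]
The derivatives of $g$ and $h^s$ up to order four are bounded uniformly in $\delta$. Hence these fields lie in a fixed class $\B_\R$.

\paragraph{The swarms.}
Let $V^\circ$ be the stationary solution of $dV^\circ=-V^\circ dt+\sigma dB$, which is zero if $\sigma=0$. Let $X_{-2}$ be uniform and independent of $V^\circ$. Define $Z^{\xi,s}$ by \eqref{eq:SDE} with the field $b^{\xi,s}$, this value of $X_{-2}$, and $V=V^\circ$ for $t\le-2$. Its marginals $\mu^{\xi,s}_t$ form a swarm. We have $|V^{\xi,s}-V^\circ|\le C$. The path before time $-\delta$ does not depend on $(\xi,s)$, and $X_{-\delta}$ is uniform and independent of $V^\circ$. The equation for the second velocity coordinate is linear, and it gives
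\begin{equation}
\label{eq:clock}
\int v_2\,d\mu_t^{\xi,s}=m^s(t)\qquad\text{for }t\ge0 .
\end{equation}

If there is a speed limit or $\sigma=0$, let $\mathcal G$ be the sure event. Otherwise let $\mathcal G=\{\sup_{|t|\le\delta}|V_t^\circ|\le c/\delta\}$ with $c$ small. In all cases $\mathbb P(\mathcal G^c)\le Ce^{-c/\delta^2}$. On $\mathcal G$, the particle moves a distance at most $r$ during $[-\delta,\delta]$, for every $(\xi,s)$.

Let $D_k$ be the ball of radius $4r$ about $x_k$. These balls are disjoint. On $\mathcal G$, the particle can feel site $k$ only if $X_{-\delta}\in D_k$. Hence, on $\mathcal G$,
\begin{equation}
\label{eq:local}
\text{the whole track depends on $\xi_k$ only if }X_{-\delta}\in D_k .
\end{equation}

\paragraph{Reading the signs from the swarm.}
Let $y_k(\mu)=\int\tanh(v_1)f_k(x)\,d\mu$. We claim that for some $c_1>0$,
\begin{equation}
\label{eq:read}
\xi_k\,y_k(\mu_t^{\xi,s})\ge c_1\delta^5\qquad\text{for }0\le t\le\delta\text{ and }\xi\in\{\pm1\}^{n+1}.
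\end{equation}
First, $y_k(\mu_t^{0,s})=0$. Indeed, for $\xi=0$ the position is uniform and independent of $V^\circ$, and $V_1=V_1^\circ$ has a symmetric law.

Now compare $Z^{\xi,s}_t$ and $Z^{0,s}_t$ on $\mathcal G$. If $X_{-\delta}$ lies in no $D_j$, they coincide. If it lies in $D_j$ with $j\ne k$, then $f_k$ vanishes at both positions. If it lies in $D_k$, then $f_k=1$ at both positions, and
\[
\xi_k\big(V^{\xi,s}_{1}(t)-V^\circ_{1}(t)\big)=\int_{-\delta}^0e^{-(t-\tau)}g(\tau)\,\chi_k(X^{\xi,s}_\tau)\,d\tau\ge0 .
\]
This integral is at least $e^{-2\delta}\delta^5$ if $X_{-\delta}$ is within distance $r$ of $x_k$. That event, together with $\mathcal G$ and a fixed bound on $|V_1^\circ(t)|$, has probability bounded below. Since $\tanh$ is strictly increasing with positive derivative, the left side of \eqref{eq:read} is at least $c\delta^5-2\mathbb P(\mathcal G^c)$. This proves the claim.

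\paragraph{The models.}
Let $\zeta:\R\to[-1,1]$ be smooth, with $\zeta(y)=\operatorname{sign}y$ for $|y|\ge1$. Define
\[
\F^\pm(z,\mu)=-v\pm H\Big(\int v_2\,d\mu\Big)\prod_{k=1}^{n+1}\zeta\Big(\frac{y_k(\mu)}{c_1\delta^5}\Big)\,e_2 .
\]
These models are Lipschitz uniformly in $\delta$, since $|H|\le\delta^6$ and $|H'|\le C\delta^5$.

In experiment $\pm$, draw $\xi$ uniformly from $\{\pm1\}^{n+1}$ and set $s=\pm\prod_k\xi_k$. For $0\le t\le\delta$, equations \eqref{eq:clock} and \eqref{eq:read} give
\[
\F^\pm(z,\mu_t^{\xi,s})=-v+s\,h^s(t)\,e_2=b^{\xi,s}(t,z).
\]
For $t>\delta$, both sides equal $-v$. So experiment $\pm$ follows $\F^\pm$.

\paragraph{Proof of \emph{a)}.}
Use the same $\xi$ in both experiments, so that their values of $s$ are opposite. The state $\mu_0^{\xi,s}$ does not depend on $s$. By \eqref{eq:clock},
\[
\W_1(\mu_1^+,\mu_1^-)\ge m^{+1}(1)-m^{-1}(1)=\int_0^\delta e^{-(1-\tau)}\big(h^{+1}+h^{-1}\big)(\tau)\,d\tau\ge c\delta^7 .
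\]
At the states $\mu^\pm_{\delta/4}$ we have $|\F^+-\F^-|=2\delta^6$.

\paragraph{Proof of \emph{b)} and \emph{c)}.}
Generate $n$ tracks from independent copies of $(X_{-2},V^\circ)$, and condition on these copies. Suppose that $\mathcal G$ holds for each of them. By \eqref{eq:local}, the $n$ tracks are then a fixed function of $s$ and of at most $n$ of the signs $\xi_k$. Since at least one sign is left out, these variables are independent fair signs in both experiments. So the conditional laws of the tracks coincide. The total variation distance is therefore at most $n\,\mathbb P(\mathcal G^c)$. This is zero if there is a speed limit or $\sigma=0$, and it is at most $Ce^{-c/\delta^2}$ in general.\qed

\end{document}
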